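# Convex Adversarial Training of Polynomial Activation Networks with Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuelbs, Lall and Pilanci showed that adversarial training of a two-layer polynomial activation network is a semidefinite program (SDP) when there are two classes and attacks are bounded in the $\ell_2$ norm. We extend their theorem to any number $K$ of classes and to $\ell_p$ attacks for all $2\le p\le\infty$. Our convex program returns a network whose training objective at attack radius $r$ is at most the global optimum of the nonconvex problem at radius $\kappa r$. For $p=2$ we have $\kappa=1$. For networks with output biases, $\kappa$ is bounded independently of $p$ and of the input dimension $d$: it is below $1.53$ for two classes and is $O(\sqrt{\log K})$ in general. The best previous factor for quadratic classifiers under $\ell_\infty$ attacks was $O(\sqrt{\log d})$. Without biases and for finite $p$, the factor is the $L_p$ norm of a standard Gaussian, and estimating the optimal value with a smaller factor is NP-hard. We also lower the width bound for two classes from $2(d+1)$ to $d+2$, which is sharp.

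## 1 Introduction

Small perturbations of an input can change the prediction of a neural network (Goodfellow et al., 2014). Adversarial training responds by minimizing the worst loss over a ball around each example. Both the search for the weights and the search for the worst perturbation are nonconvex, so guarantees are rare.

Convex reformulations remove the first difficulty for two-layer networks with ReLU activations (Pilanci & Ergen, 2020) and degree-two polynomial activations (Bartan & Pilanci, 2021). For the latter, Kuelbs et al. (2024) used the S-procedure to remove the second difficulty too. Their theorem covers two classes and $\ell_2$ attacks, while their experiments use $\ell_\infty$ attacks and up to ten classes. Enclosing the cube in a Euclidean ball transfers the theorem to $\ell_\infty$ attacks, but loses a factor $\sqrt d$ in the radius.

The best guarantee we know for $\ell_\infty$ attacks is due to Awasthi et al. (2019). If some quadratic classifier has no robust error at radius $O(\sqrt{\log d})\,r$, their algorithm learns one that is robust at radius $r$. The same order of loss appears in the approximate S-lemma of Ben-Tal et al. (2002). It comes from certifying a *given* quadratic, a task for which a polylogarithmic loss is believed unavoidable (Arora et al., 2005).

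We show that training need not pay this price. A certificate can be loose only when the classifier is curved, and curvature leaves spare margin in some class once the radius is reduced. Changing the output biases moves this margin to the classes that need it.

### 1.1 Contributions

We give (1) a convex program for multiclass $\ell_p$ adversarial training, with a radius factor independent of the dimension; (2) the sharp width bound $d+2$ for two classes; (3) an efficient robust learner for quadratic classifiers under $\ell_\infty$ attacks, with factor $1.53$; (4) a variant for $\ell_1$ attacks; and (5) hardness results that rule out exact efficient reformulations for every $p>2$ and match our bias-free factor for every finite $p$. The main new tool is a Grothendieck-type inequality for several quadratics whose quadratic parts sum to zero (Theorem A.1).

### 1.2 Paper Organization & Notation

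Section 2 states the training problem and the earlier theorem. Section 3 presents our main result, Theorem 3.1. Section 4 gives lower bounds, and Section 5 concludes. Appendix A proves the main theorem using lemmas from Appendix B. Appendix C proves the extensions, and Appendix D proves the lower bounds.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. The symmetric $n\times n$ matrices form the space $\mathcal S^n$, with $\langle A,B\rangle=\operatorname{Tr}(AB)$. For $x\in\mathbb R^d$, let $\bar x=(x,1)$. A quadratic $q(x)=x^TAx+g^Tx+h$ has *quadratic part* $A\in\mathcal S^d$ and matrix
$$\hat q=\begin{bmatrix}A&g/2\\ g^T/2&h\end{bmatrix},\qquad q(x)=\bar x^T\hat q\,\bar x .$$
Throughout, $\xi$ is a standard Gaussian, $\gamma_p=(\mathbb E|\xi|^p)^{1/p}$ and $\gamma_\infty=\infty$. The exponents conjugate to $p$ and $p/2$ are $p^*$ and $s$, respectively.

## 2 Adversarial Training for Two-Layer Polynomial Networks

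### 2.1 The Nonconvex Problem

Fix $\sigma(z)=az^2+bz+c$ with $a>0$ and $b\ne0$. A network with $m$ neurons and $K\ge2$ outputs is
$$f_k(x)=\tau_k+\sum_{j=1}^m\sigma(x^Tu_j)\alpha_{jk},\qquad k\in[K].$$
We treat two models. In the model *with biases*, $\tau\in\mathbb R^K$ is an unpenalized variable. In the model *without biases*, $\tau=0$.

Let $(x_i,y_i)\in\mathbb R^d\times[K]$, $i\in[n]$, be the data. Let $r>0$ and $\beta\ge0$, and let $\ell:\mathbb R^{n(K-1)}\to\mathbb R$ be convex and nonincreasing in each coordinate. The adversarial training problem is
$$
\begin{aligned}
\text{minimize}\quad&\ell(w)+\beta\sum_{j,k}|\alpha_{jk}|\\
\text{subject to}\quad&w_{ik}=\min_{\|\Delta\|_p\le r}(f_{y_i}-f_k)(x_i+\Delta)\quad\forall i\in[n],\ k\ne y_i,\\
&\|u_j\|_2=1\quad\forall j\in[m].
\end{aligned}\tag{1}
$$
We call the $w_{ik}$ the *margins at radius $r$*. Let $P_m(r)$ be the infimum in (1), and let $P(r)=\inf_mP_m(r)$.

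For $K=2$ only $f=f_1-f_2$ matters. Problem (1) is then equivalent to training one scalar network with labels $y_i=\pm1$ and margins $w_i=\min_\Delta y_if(x_i+\Delta)$. In this case the *hinge loss* is $\ell(w)=\frac1n\sum_i(1-w_i)_+$.

### 2.2 The Convex Reformulation for $\ell_2$ Attacks

Bartan & Pilanci (2021) represent a scalar network by two matrices in the cone
$$\mathcal C=\left\{Z=\begin{bmatrix}Z_1&Z_2\\Z_2^T&Z_4\end{bmatrix}\in\mathcal S^{d+1}:\ Z\succeq0,\ \operatorname{Tr}(Z_1)=Z_4\right\}.$$

**Theorem 2.1 (Kuelbs et al., 2024).** *Let $K=2$ and $p=2$, without biases. There is an SDP with weights $Z,Z'\in\mathcal C$ whose value equals $P_m(r)$ whenever $m\ge m^\star=\operatorname{rank}Z^\star+\operatorname{rank}Z'^\star$, where $Z^\star,Z'^\star$ are optimal. An optimal network can be recovered from these matrices.*

The general bound on $m^\star$ recorded in these works is $2(d+1)$.

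## 3 Convex Adversarial Training Against $\ell_p$ Attacks

Subsection 3.1 states the main result. Subsection 3.2 applies it to robust learning, and Subsection 3.3 treats $\ell_1$ attacks.

### 3.1 Polynomial Activation Networks

Let $2\le p\le\infty$. Given $Z^k,Z'^k\in\mathcal C$, put $\tilde Z^k=Z^k-Z'^k$ and
$$F_k(x)=\tau_k+a\,x^T\tilde Z^k_1x+b\,x^T\tilde Z^k_2+c\,\tilde Z^k_4,\qquad q_{ik}(\Delta)=(F_k-F_{y_i})(x_i+\Delta).$$
The matrices $\hat q_{ik}$ depend linearly on $(Z,Z',\tau)$. The following program, with variables $Z,Z',\tau,w,\lambda,t$, is therefore convex:
$$
\begin{aligned}
\text{minimize}\quad&\ell(w)+\beta\sum_{k}\big(Z^k_4+Z'^k_4\big)\\
\text{subject to}\quad&Z^k,Z'^k\in\mathcal C\quad\forall k\in[K],\\
&\operatorname{Diag}(\lambda_{ik},t_{ik})\succeq\hat q_{ik},\qquad\lambda_{ik}\in\mathbb R^d_+,\\
&t_{ik}+r^2\|\lambda_{ik}\|_s\le-w_{ik}\quad\forall i\in[n],\ k\ne y_i .
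\end{aligned}\tag{2}
$$
Without biases we again set $\tau=0$. Let $C(r)$ be the infimum in (2). The program has polynomial size, and its constraints are those of an SDP for $p\in\{2,\infty\}$.

The last two lines are the standard semidefinite certificate for a quadratic on a ball. Raghunathan et al. (2018) also train against a semidefinite certificate. Our result compares the outcome with the true optimum.

Define $\kappa_K$ as the unique positive solution of
$$\mathbb E\Big(|\xi|-\tfrac{K-1}{K}\,\kappa_K\Big)_+^2=\frac1{K^2}.\tag{3}$$
If $\varphi$ is the Gaussian density, then for $z\geq0$
$$\mathbb E(|\xi|-z)_+^2=2(1+z^2)\Pr(\xi>z)-2z\varphi(z)=2\int_0^\infty u^2\varphi(z+u)\,du\le e^{-z^2/2}.$$
The values at $z=0.765$ and $z=2.05$ are $0.2487\ldots$ and $0.00994\ldots$. Hence
$$\kappa_2<1.53,\qquad\kappa_{10}<2.28,\qquad\kappa_K\le\tfrac{2K}{K-1}\sqrt{\ln K}.$$

**Theorem 3.1 (Main Result).** *Let $2\le p\le\infty$. Put $m_2=d+2$, and $m_K=K(d+2)$ for $K\ge3$. Let*
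$$\kappa=\begin{cases}\min\{\gamma_p,\ \sqrt{2\ln(2d)},\ \kappa_K\}&\text{with biases},\\ \min\{\gamma_p,\ \sqrt{2\ln(2d)}\}&\text{without biases}.\end{cases}$$
*Then for every $m\ge m_K$,*
$$P_m(r)\ \le\ C(r)\ \le\ P(\kappa r).\tag{4}$$
*Moreover, every feasible point of (2) yields a network with at most $m_K$ neurons whose margins at radius $r$ are at least $w$ and whose penalty is no larger.*

The proof is in Appendix A. Since $\gamma_2=1$, both inequalities in (4) are equalities for $p=2$. This recovers Theorem 2.1, extends it to all $K$, and improves its width bound.

For $p=\infty$, $d=3072$ and $K=10$, the dimensions of CIFAR-10, the factor with biases is below $2.28$. Enclosing the cube in a ball would give $\sqrt d>55$. Biases can only lower $P$, so the network returned by (2) with biases also competes with every bias-free network at radius $\kappa_Kr$.

### 3.2 Robust Learning of Quadratic Classifiers

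The *robust error at radius $r$* of a binary classifier is the probability that some perturbation with $\|\Delta\|_\infty\le r$ makes it mislabel a random example.

**Corollary 3.2.** *Suppose that the sign of some quadratic has robust error zero at radius $1.53\,r$. From $\operatorname{poly}(d,1/\varepsilon,\log(1/\delta))$ rational examples, and in time polynomial in the bit length of the input, one can find a quadratic whose sign has robust error at most $\varepsilon$ at radius $r$, with probability at least $1-\delta$.*

This replaces the factor $O(\sqrt{\log d})$ of Awasthi et al. (2019) by a constant. The introduction of that paper also asserts that learning with a factor $o(\log^{c_0}d)$ is hard for some $c_0>0$. Read literally, that assertion is incompatible with Corollary 3.2 unless its complexity assumption fails. Our proofs use nothing from that paper, and they do not conflict with the hardness of exact robust learning or of certifying a given classifier. Theorem 4.1(c) shows that a polylogarithmic barrier does hold for the optimal value when biases are forbidden.

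### 3.3 Attacks in the $\ell_1$ Norm

**Proposition 3.3.** *Let $p=1$, with biases. Replace the last two lines of (2) by the linear inequalities*
$$\bar v^T\hat q_{ik}\,\bar v'\le-w_{ik}\qquad\forall v,v'\in\{\pm re_1,\dots,\pm re_d\}.$$
*Then the conclusions of Theorem 3.1 hold with $\kappa=1+\sqrt{K-1}$.*

Corollary 3.2 and Proposition 3.3 are proved in Appendix C.

## 4 Lower Bounds

In this section $K=2$, $\beta>0$ and $\ell$ is the hinge loss. Call a factor $\kappa\ge1$ *achievable* if some algorithm, polynomial in the input size and $1/\varepsilon$, returns a number in $[P(r)-\varepsilon,\ P(\kappa r)+\varepsilon]$. Any efficiently solvable program satisfying (4) makes its factor achievable.

**Theorem 4.1.** *Fix $2<p\le\infty$.*

- *(a) With biases, no constant $\kappa<1/\gamma_{p^*}$ is achievable unless $\mathrm P=\mathrm{NP}$.*
- *(b) Without biases and for $p<\infty$, no constant $\kappa<\gamma_p$ is achievable unless $\mathrm P=\mathrm{NP}$.*
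- *(c) Without biases and for $p=\infty$, there is $c_0>0$ such that $(\log d)^{c_0}$ is not achievable unless NP has quasi-polynomial time algorithms.*

**Proposition 4.2.** *For every $d\ge2$ there is an instance with $p=2$ and no biases for which $P_{d+1}(r)>C(r)$. Thus $m_2=d+2$ cannot be lowered in Theorem 3.1.*

Both are proved in Appendix D. Table 1 compares the bounds.

| Attack | Biases | Factor obtained | Hard below |
|---|---|---|---|
| $\ell_2$ | either | $1$ | not applicable |
| $\ell_p$, $2<p<\infty$ | no | $\gamma_p$ | $\gamma_p$ |
| $\ell_p$, $2<p<\infty$ | yes | $\min\{\gamma_p,1.53\}$ | $1/\gamma_{p^*}>1$ |
| $\ell_\infty$ | no | $\sqrt{2\ln(2d)}$ | $(\log d)^{c_0}$ |
| $\ell_\infty$ | yes | $1.53$ | $\sqrt{\pi/2}>1.25$ |

*Table 1: Radius factors for two classes.*

## 5 Conclusion

With output biases, a single convex program trains polynomial activation networks against $\ell_p$ attacks, $p\ge2$, with a radius loss that does not grow with the dimension. The program is exact for $p=2$. For $p>2$ no efficiently solvable program is exact unless $\mathrm P=\mathrm{NP}$.

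Several questions remain open. The best factor for two classes and $\ell_\infty$ attacks lies between $1.25$ and $1.53$. We have not treated $1<p<2$. Our hardness results concern the optimal value, so they do not cover algorithms that output a network without a bound on its loss. Finally, the results here are theoretical, and (2) has not been tested experimentally.

## A Proof of the Main Theorem

Subsection A.1 shows that $C(r)$ is a lower bound on $P(\kappa r)$. Subsection A.2 shows that it is an upper bound on $P_m(r)$. We first prove two inequalities that take the place of the S-procedure.

For a quadratic $q$, let $M_r(q)=\max_{\|\Delta\|_p\le r}q(\Delta)$ and
$$
\begin{aligned}
S_r(q)&=\min\big\{t+r^2\|\lambda\|_s:\ \lambda\in\mathbb R^d_+,\ \operatorname{Diag}(\lambda,t)\succeq\hat q\big\}\\
&=\max\big\{\langle\hat q,X\rangle:\ X\succeq0,\ X_{d+1,d+1}=1,\ \|(X_{jj})_{j\in[d]}\|_{p/2}\le r^2\big\}.
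\end{aligned}\tag{5}
$$
These are dual conic programs. The sign constraint on $\lambda$ is harmless, since $\lambda$ can be replaced by its entrywise absolute value. Both programs are strictly feasible, so their values agree and are attained.

Taking $X=\bar\Delta\bar\Delta^T$ gives $M_r(q)\le S_r(q)$. Adding a constant to $q$ adds that constant to $S_r(q)$. The last two lines of (2) can be satisfied if and only if
$$S_r(q_{ik})\le-w_{ik}\qquad\forall i\in[n],\ k\ne y_i.\tag{6}$$

For optimal $(\lambda,t)$ and $X$, put $\rho_j=\sqrt{X_{jj}}$ for $j\in[d]$, so that $\|\rho\|_p\le r$. Put also $Q=\operatorname{Diag}(\lambda,t)-\hat q\succeq0$. Then
$$t+r^2\|\lambda\|_s=\langle\hat q,X\rangle=t+\sum_j\lambda_j\rho_j^2-\langle Q,X\rangle .$$
By Hölder's inequality, this forces
$$\langle Q,X\rangle=0,\qquad\sum_j\lambda_j\rho_j^2=r^2\|\lambda\|_s.\tag{7}$$

**Theorem A.1 (Zero-sum inequality).** *Let $L\le K$, and let $q_1,\dots,q_L$ be quadratics whose quadratic parts satisfy $A_1+\dots+A_L=0$. Then*
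$$\sum_{l=1}^LS_r(q_l)\le\sum_{l=1}^LM_{\kappa_Kr}(q_l).$$

For two opposite homogeneous forms on the cube, inequalities of this type go back to Nesterov (1998); see also Friedland & Lim (2020). We need unrelated linear terms and more than two summands. The use of truncated Gaussians follows Rietz (1974) and Alon & Naor (2006).

**Proof:** For each $l$, take $\lambda_l,t_l,X_l,\rho_l,Q_l$ as above, and let $\Lambda=\sum_l\lambda_l$. The matrices $\operatorname{Diag}(\lambda_l)-A_l$ are positive semidefinite and sum to $\operatorname{Diag}(\Lambda)$. Therefore
$$\operatorname{Diag}(\lambda_l)-A_l\preceq\operatorname{Diag}(\Lambda).\tag{8}$$

Fix $l$, and let $\zeta$ be a possibly degenerate Gaussian vector with $\mathbb E\,\bar\zeta\bar\zeta^T=X_l$. By (7), $Q_l\bar\zeta=0$ almost surely. On this event, for every $\Delta$,
$$\bar\Delta^TQ_l\bar\Delta=(\Delta-\zeta)^T\big(\operatorname{Diag}(\lambda_l)-A_l\big)(\Delta-\zeta).$$
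Together with (8), this gives
$$q_l(\Delta)\ge t_l+\sum_{j=1}^d\Big[\lambda_{lj}\Delta_j^2-\Lambda_j(\Delta_j-\zeta_j)^2\Big].$$

Maximize the right side over the box $|\Delta_j|\le\kappa_K\rho_{lj}$, which lies in the $\ell_p$ ball of radius $\kappa_Kr$. The coordinates separate. Define
$$\Phi_\theta(z)=\max_{|y|\le\kappa_K}\big[\theta y^2-(y-z)^2\big].$$
If $\Lambda_j\rho_{lj}>0$, the $j$-th maximum is $\Lambda_j\rho_{lj}^2\,\Phi_\theta(\zeta_j/\rho_{lj})$ with $\theta=\lambda_{lj}/\Lambda_j\in[0,1]$. By Lemma B.1, its expectation is at least
$$\rho_{lj}^2\big[(1+K\delta)\lambda_{lj}-\delta\Lambda_j\big],$$
where $\delta\ge0$ depends only on $K$. If $\Lambda_j\rho_{lj}=0$, both the maximum and this bound vanish.

Sum over $j$. Use (7) for the first term and Hölder's inequality for the second:
$$M_{\kappa_Kr}(q_l)\ge S_r(q_l)+\delta r^2\Big(K\|\lambda_l\|_s-\sum_{k=1}^L\|\lambda_k\|_s\Big).$$
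Summing over $l$ and using $L\le K$ proves the theorem. ∎

**Theorem A.2 (Approximate S-procedure).** *For every quadratic $q$ we have $S_r(q)\le M_{\kappa r}(q)$, where $\kappa=\min\{\gamma_p,\sqrt{2\ln(2d)}\}$.*

Rounding by random signs in an eigenbasis is due to Nemirovski et al. (1999) and Ben-Tal et al. (2002), who obtained logarithmic bounds. For homogeneous forms the constant $\gamma_p$ is known (Kindler et al., 2010; Guruswami et al., 2016). The argument below keeps this constant in the presence of a linear term.

**Proof:** Subtracting a constant, assume $S_r(q)=0$. Factor an optimal matrix as $X=VV^T$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $V^T\hat qV$ is diagonal. Its trace is $\langle\hat q,X\rangle=0$.

Let $\epsilon$ be a uniformly random sign vector, and write $V\epsilon=(z,z_0)\in\mathbb R^d\times\mathbb R$. Then $(V\epsilon)^T\hat q(V\epsilon)=0$ for every outcome. Also $\mathbb Ez_0^2=1$ and $\mathbb Ez_j^2=\rho_j^2$.

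We claim that $\mathbb E\|z\|_p^2\le\kappa^2r^2$. For finite $p\ge2$, the sharp Khintchine inequality (Haagerup, 1981) states that $\mathbb E|v^T\epsilon|^p\le\gamma_p^p\|v\|_2^p$ for all $v$. Hence
$$\mathbb E\|z\|_p^2\le(\mathbb E\|z\|_p^p)^{2/p}\le\gamma_p^2r^2.$$
For any $p$ we also have $\|z\|_p\le rU$, where $U=\max_j|z_j|/\rho_j$ and $0/0=0$. Since $u\mapsto\cosh(\theta\sqrt u)$ is convex,
$$\tfrac12e^{\theta\sqrt{\mathbb EU^2}}\le\mathbb E\cosh(\theta U)\le\sum_j\mathbb E\cosh(\theta z_j/\rho_j)\le de^{\theta^2/2}.$$
Taking $\theta=\sqrt{2\ln(2d)}$ gives $\mathbb EU^2\le2\ln(2d)$, which proves the claim.

Thus $\mathbb E\big[\|z\|_p^2-\kappa^2r^2z_0^2\big]\le0$. The integrand is nonnegative when $z_0=0$, and $\Pr(z_0\ne0)>0$. So some outcome has $z_0\ne0$ and $\|z\|_p\le\kappa r|z_0|$. The point $\Delta=z/z_0$ satisfies $\|\Delta\|_p\le\kappa r$ and $q(\Delta)=0$. ∎

### A.1 Lower bound: lifting and shifting the biases

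Take a network of any width, with margins $w$ at radius $\kappa r$. Put
$$Z^k=\sum_j(\alpha_{jk})_+\,\bar u_j\bar u_j^T,\qquad Z'^k=\sum_j(-\alpha_{jk})_+\,\bar u_j\bar u_j^T.$$
These matrices lie in $\mathcal C$ and give $F_k=f_k$. The objectives of (1) and (2) agree, and $w_{ik}=-M_{\kappa r}(q_{ik})$. It remains to satisfy (6). If $\kappa=\min\{\gamma_p,\sqrt{2\ln(2d)}\}$, this is Theorem A.2.

Otherwise biases are available and $\kappa=\kappa_K$. Form a directed multigraph on $[K]$. For each $i$ and each $k\ne y_i$, include an arc from $y_i$ to $k$ with weight
$$\omega_{ik}=S_r(q_{ik})-M_{\kappa r}(q_{ik}).$$
The quadratic part of $q_{ik}$ is that of $f_k$ minus that of $f_{y_i}$. These parts therefore sum to zero along any directed cycle. A simple cycle has at most $K$ arcs, so its weight is nonpositive by Theorem A.1.

Consequently the largest weight $\pi_k$ of a walk starting at $k$, with the empty walk allowed, is finite. As usual for such potentials, $\pi_{y_i}\ge\omega_{ik}+\pi_k$.

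Replace each $\tau_k$ by $\tau_k+\pi_k$, keeping $Z$, $Z'$ and $w$ fixed. The objective of (2) is unchanged, and $q_{ik}$ becomes $q_{ik}+\pi_k-\pi_{y_i}$. Now
$$S_r(q_{ik}+\pi_k-\pi_{y_i})\le S_r(q_{ik})-\omega_{ik}=-w_{ik},$$
which is (6). Taking the infimum over networks gives $C(r)\le P(\kappa r)$.

### A.2 Upper bound: rank reduction and neural decomposition

We use the following decomposition (Bartan & Pilanci, 2021, Section 4; see also Sturm & Zhang, 2003). Every $Z\in\mathcal C$ of rank $h$ can be written, constructively, as $\sum_{j=1}^h\alpha_j\bar u_j\bar u_j^T$ with $\alpha_j>0$ and $\|u_j\|_2=1$.

Take a feasible point of (2). By Lemma B.2, each pair $(Z^k,Z'^k)$ can be replaced by a pair with the same difference, no larger penalty, and total rank at most $d+2$. Decompose both matrices. Attach the resulting neurons to output $k$, with positive weights for $Z^k$ and negative weights for $Z'^k$. The network has at most $K(d+2)$ neurons and satisfies $f_k=F_k$.

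When $K=2$, apply the same steps to the single pair $(Z^1+Z'^2,\ Z'^1+Z^2)$ and attach all neurons to the first output. This uses at most $d+2$ neurons and preserves $F_1-F_2$.

In both cases the penalty does not increase. By (6), the margins at radius $r$ satisfy
$$-M_r(q_{ik})\ge-S_r(q_{ik})\ge w_{ik}.$$
Since $\ell$ is nonincreasing, $P_m(r)\le C(r)$ for all $m\ge m_K$. This completes the proof of Theorem 3.1. ∎

## B Proofs of Useful Lemmas

### B.1 A Gaussian Estimate

**Lemma B.1.** *There is $\delta\ge0$, depending only on $K$, with the following property. For every $\theta\in[0,1]$ and every Gaussian variable $\eta$ with $\mathbb E\eta^2=1$, possibly noncentered or constant,*
$$\mathbb E\,\Phi_\theta(\eta)\ge(1+K\delta)\theta-\delta .$$

**Proof:** We first show that $\mathbb E\Phi_\theta(\eta)\ge\mathbb E\Phi_\theta(\xi)$. We have $\Phi_\theta(z)=\phi(z^2)$, where
$$\phi(u)=\max_{0\le v\le\kappa_K^2}\big[2\sqrt{uv}-(1-\theta)v-u\big].$$
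The bracket is jointly concave in $(u,v)$, so $\phi$ is concave on $[0,\infty)$.

Let $\mu=\mathbb E\eta$. The case $\mu=0$ is trivial, and the case $|\mu|=1$ is Jensen's inequality. Otherwise the ratio of the density of $\eta^2$ to that of $\xi^2$ is a constant multiple of
$$\exp\Big(-\frac{\mu^2u}{2(1-\mu^2)}\Big)\cosh\Big(\frac{\mu\sqrt u}{1-\mu^2}\Big).$$
This function tends to zero as $u\to\infty$. It is log-concave, because $\tanh(z)/z$ decreases on $(0,\infty)$. Both densities integrate to one, so the ratio is at least one exactly on an interval $[u_1,u_2]$ with $0\le u_1<u_2<\infty$.

Let $\phi_0$ be the affine function that agrees with $\phi$ at $u_1$ and $u_2$. Then $\phi-\phi_0$ is nonnegative on this interval and nonpositive outside it. The difference of the two densities has the same sign pattern, so
$$\mathbb E(\phi-\phi_0)(\eta^2)\ge\mathbb E(\phi-\phi_0)(\xi^2).$$
Since $\mathbb E\eta^2=\mathbb E\xi^2$, the terms involving $\phi_0$ cancel. This proves the comparison.

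It remains to treat $\eta=\xi$. Let $\omega=K/(K-1)$, and let $Y$ be $\omega\xi$ truncated to $[-\kappa_K,\kappa_K]$. Put $\delta=\mathbb E(Y-\xi)^2$. Completing the square gives
$$Y^2-K(Y-\xi)^2=\omega\xi^2-(K-1)(Y-\omega\xi)^2=\omega\xi^2-K\omega\big(|\xi|-\kappa_K/\omega\big)_+^2 .$$
By (3), the expectation is $\omega(1-1/K)=1$. Thus $\mathbb EY^2=1+K\delta$, and
$$\mathbb E\Phi_\theta(\xi)\ge\theta\,\mathbb EY^2-\mathbb E(Y-\xi)^2=(1+K\delta)\theta-\delta.\qquad∎$$

**Remark.** The order $\sqrt{\log K}$ in Theorem A.1 is optimal for $p=\infty$. Let $d=K$ be a power of two. Alon et al. (2006) give a form with zero-diagonal matrix $A$ for which $S_1/M_1=\Omega(\log d)$. Let $D_1,\dots,D_d$ be the diagonal matrices formed from the rows of a Hadamard matrix. The forms $D_lAD_l$ sum to zero, and each has the same $S_1$ and $M_1$ as $A$. Any valid factor therefore satisfies $\kappa^2=\Omega(\log K)$.

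### B.2 A Rank Bound

**Lemma B.2.** *Let $\tilde Z\in\mathcal C-\mathcal C$. Among pairs $Z,Z'\in\mathcal C$ with $Z-Z'=\tilde Z$, the minimum of $Z_4+Z_4'$ is attained, and every minimizer has $\operatorname{rank}Z+\operatorname{rank}Z'\le d+2$.*

**Proof:** The minimum is attained because $\operatorname{Tr}Z=2Z_4$ on $\mathcal C$. The problem is strictly feasible, since $\operatorname{Diag}(I_d,d)$ can be added to both matrices.

Put $E=e_{d+1}e_{d+1}^T$ and $G=\operatorname{Diag}(I_d,-1)$. By SDP duality there are $Y\in\mathcal S^{d+1}$ and $\mu,\mu'\in\mathbb R$ such that
$$Q=E-Y+\mu G\succeq0,\qquad Q'=E+Y+\mu'G\succeq0,\qquad QZ=Q'Z'=0.$$
With $\nu=\mu+\mu'$, we have $Q+Q'=\operatorname{Diag}(\nu I_d,\,2-\nu)$.

If $\nu\ne0$, the kernel of $Q+Q'$ has dimension at most one. It contains the intersection of the ranges of $Z$ and $Z'$, so their ranks sum to at most $(d+1)+1$.

If $\nu=0$, then $Q$ and $Q'$ are nonnegative multiples of $E$, and one of them, say $Q$, is nonzero. Then $Z_4=0$, hence $Z=0$, and the ranks sum to at most $d+1$. ∎

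## C Proofs of the Extensions

### C.1 Proof of Corollary 3.2

Rescale so that $r=1$. We first find a quadratic with no robust error on the sample. If only one label occurs, a constant suffices. Otherwise there is a nonzero quadratic $f$, with quadratic part $A$, such that $y_if\ge0$ on the cube of radius $1.53$ around each $x_i$. Let $B=1+\max_i\|x_i\|_\infty$ and $\epsilon_0=1.53-\kappa_2>0$.

Let $w_+,w_-\ge0$ be the smallest margins at radius $\kappa_2$ in the two classes, attained at points $z_+,z_-$. For every Euclidean unit vector $v$ we have $f(z_+\pm\epsilon_0v)\ge0\ge f(z_-\pm\epsilon_0v)$. Hence
$$\epsilon_0|v^T\nabla f(z_+)|\le w_++\epsilon_0^2\,v^TAv,\qquad\epsilon_0^2\,v^TAv\le w_- .$$
So $\epsilon_0^2\|A\|_{\rm op}$, $\epsilon_0\|\nabla f(z_+)\|_2$ and $|f(z_+)|$ are all at most $w_++w_-$. In particular, this sum is positive.

Scale $f$ and add a constant so that $w_+=w_-=2$. By Subsection A.1, after adding a further constant we have
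$$\Psi(f):=\max_iS_1\big(-y_if(x_i+\cdot)\big)\le-2 .$$
The nonconstant coefficients of $f$ are bounded by $\operatorname{poly}(d,B)$. So is the constant coefficient, because $f$ vanishes on a segment joining two examples.

The function $\Psi$ is convex and can be evaluated to any accuracy in polynomial time by (5). The ellipsoid method (Grötschel et al., 1988) minimizes it to additive error one over a ball of radius $\operatorname{poly}(d,B)$, in time polynomial in the bit length. The resulting quadratic has $\Psi<0$, and hence no robust error on the sample at radius one.

For generalization, consider the event that a given quadratic mislabels some perturbation of $(x,y)$. It is defined by an existential formula over the reals with $d$ quantified variables, $O(d^2)$ parameters and $O(d)$ polynomial inequalities of bounded degree. Classes defined by formulas of polynomial size and degree with a bounded number of quantifier alternations have polynomial VC dimension (Goldberg & Jerrum, 1995). The standard VC bound for consistent hypotheses completes the proof. ∎

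### C.2 Proof of Proposition 3.3

Redefine $S_r(q)=\max\bar v^T\hat q\,\bar v'$, where $v,v'$ range over the vertices of the $\ell_1$ ball of radius $r$. Writing $\Delta$ as a convex combination of vertices shows that $M_r(q)\le S_r(q)$. Adding a constant to $q$ again adds it to $S_r(q)$. Subsections A.1 and A.2 therefore apply once we prove the zero-sum inequality for $2\le L\le K$ with factor $1+\sqrt{K-1}$.

Let $v_l,v_l'$ attain $S_r(q_l)$. Put $z_l=(v_l+v_l')/2$ and $h_l=(v_l-v_l')/2$, both of $\ell_1$ norm at most $r$. Then $S_r(q_l)=q_l(z_l)-h_l^TA_lh_l$. Since $-A_l=\sum_{k\ne l}A_k$,
$$\sum_lS_r(q_l)=\sum_k\Big[q_k(z_k)+\sum_{l\ne k}h_l^TA_kh_l\Big].$$
The $k$-th bracket is the average of $q_k$ over the points $z_k\pm\sqrt{L-1}\,h_l$ with $l\ne k$. Each of these points has $\ell_1$ norm at most $(1+\sqrt{K-1})r$. ∎

## D Proofs of the Lower Bounds

We use the scalar form of (1), with labels $\pm1$. A network without a bias has the form
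$$f(x)=x^TAx+g^Tx+\tfrac ca\operatorname{Tr}A,\qquad A=a\sum_l\alpha_lu_lu_l^T,\quad g=b\sum_l\alpha_lu_l.\tag{9}$$

### D.1 Proof of Theorem 4.1

For $A\in\mathcal S^N$, let $\nu(A)=\max_{\|x\|_p\le1}x^TAx$. We use three known results on approximating $\nu(A)$.

- For $A\succeq0$ and $2<p\le\infty$, every constant factor below $1/\gamma_{p^*}^2$ is NP-hard. This follows from $\nu(B^TB)=\|B\|_{p\to2}^2$ and Theorem 1.3 of Bhattiprolu et al. (2018). The case $p=\infty$ is due to Briët et al. (2017).
- For $A$ with zero diagonal and $2<p<\infty$, every constant factor below $\gamma_p^2$ is NP-hard (Guruswami et al., 2016).
- For $A$ with zero diagonal and $p=\infty$, the factor $(\log N)^{c_1}$ is quasi-NP-hard for some $c_1>0$ (Arora et al., 2005).

Take $A\succeq0$ in the model with biases, and $A$ with zero diagonal in the model without. Normalize so that $\max_{j,k}|A_{jk}|=1$. Testing the vectors $e_j$ or $(e_j\pm e_k)/\sqrt2$ shows that $\nu:=\nu(A)\ge1$. We may assume that $N$ is large. Implied constants below depend only on $a,b,c$.

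**The instance.** Inputs are pairs $(x,t)\in\mathbb R^N\times\mathbb R$. Set $T=N^{10}$, $W=N^{15}$, $r=1$, and
$$V=\{0\}\cup\{e_j:j\in[N]\}\cup\{e_j+e_k:j\le k\}.$$
For $v\in V$ and $y=\pm1$, include the *anchor*
$$z_{v,y}=\big(Tv,\ T^3(y-v^TAv)\big)$$
twice with label $y$ and once with label $-y$. Include the origin $W$ times with label $-1$. In the model with biases, also include it $W$ times with label $+1$.

Let $\beta=1/n$, and let $n_0$ be $4|V|$ plus the number of copies of the origin. We claim that, for $1\le\kappa\le\log N$,
$$n_0+N^{-5}\nu\ \le\ nP(1)\ \le\ nP(\kappa)\ \le\ n_0+N^{-5}\kappa^2\big(\nu+O(1/N)\big).\tag{10}$$
Given (10), an algorithm achieving $\kappa$, run with $\varepsilon=N^{-6}/n$, approximates $\nu$ within a factor $\kappa^2(1+O(1/N))$. All three parts of the theorem follow.

**Upper bound in (10).** Take $f(x,t)=x^TAx/T^2+t/T^3$. The identities
$$\sigma(z)+\sigma(-z)=2az^2+2c,\qquad\sigma(z)-\sigma(-z)=2bz,$$
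applied along the eigenvectors of $A$ and the last coordinate, realize $f$ with $\sum_l|\alpha_l|=O(N^2/T^2)$. The leftover constant $c\operatorname{Tr}(A)/(aT^2)$ either vanishes or is cancelled by the bias.

We have $f(z_{v,y})=y$, and an attack of radius $\kappa$ changes this value by $O(\kappa^2N/T)$. The anchors therefore contribute at most $4|V|+O(\kappa^2N^3/T)$ to the summed hinge loss. Each negative copy of the origin contributes at most $1+\kappa^2\nu/T^2+\kappa/T^3$. Each positive copy contributes at most $1+\kappa/T^3$, since $A\succeq0$ in that case. Adding these terms gives the upper bound.

**Lower bound in (10).** Let $f$ be any network, and put $\eta=\max_{v,y}|f(z_{v,y})-y|$. Since
$$2(1-u)_++(1+u)_+\ge2+|u-1|,$$
the anchors contribute at least $4|V|+\eta$. Write
$$H(x,t)=f(Tx,T^3t)-x^TAx-t=H_0(x)+tH_1(x)+ht^2,$$
with $H_0$ quadratic and $H_1$ affine. Then $|H(v,\pm1-v^TAv)|\le\eta$ for all $v\in V$.

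By finite differences, a quadratic bounded by $\eta$ on $V$ has all coefficients $O(\eta)$. Half the difference of the two values of $H$ above is $H_1(v)-2h\,v^TAv$. Hence the coefficients of $H_1$ are $O(\eta)$, and so is $h$, because $\max|A_{jk}|=1$. It follows that $H_0=O(\eta)$ on $V$, so its coefficients are $O(\eta)$ too.

The quadratic part of $f(\cdot,0)$ is thus $A'/T^2$, where $A'-A$ has entries $O(\eta)$. Averaging $f(x,0)$ and $f(-x,0)$ at a maximizer $x$ for $\nu(A)$ gives
$$\max_{\|\Delta\|_p\le1}f(\Delta)\ge f(0)+\frac{\nu-O(N^2\eta)}{T^2}.$$
Each negative copy of the origin has loss at least $1$ plus the right side. With biases, each positive copy has loss at least $1-f(0)$, so $f(0)$ cancels. Without biases, (9) and $\operatorname{Tr}A=0$ give
$$f(0)=\tfrac ca\big(\operatorname{Tr}(A')/T^2+h/T^6\big)=O(N\eta/T^2).$$
In both cases the summed loss is at least $n_0+N^{-5}\nu+\eta\,(1-O(N^{-3}))$. This proves (10). ∎

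### D.2 Proof of Proposition 4.2

Let $r=1$, and let $y_j=1$ for $j<d$ and $y_d=-1$. The data are the $2d$ points $\pm(R+1)e_j$, with labels $y_j$. Put
$$\theta=\big(R^2I+\tfrac ca\mathbf 1\mathbf 1^T\big)^{-1}y.$$
Since $R^2\theta\to y$ as $R\to\infty$, we can choose $R$ so large that, for all $j$,
$$y_j\theta_j>0,\qquad d\beta|\theta_j|<a,\qquad R|\theta_j|\ge\|\theta\|_\infty .$$

For any network (9),
$$\sum_l|\alpha_l|\ \ge\ \sum_l\alpha_l\,u_l^T\operatorname{Diag}(y)u_l=\frac1a\sum_jy_jA_{jj}=\frac1{2a}\sum_{j,\pm}\theta_jf(\pm Re_j).\tag{11}$$
The point $\pm Re_j$ lies in the attack ball around $\pm(R+1)e_j$. The objective is therefore at least
$$\frac1{2d}\sum_{j,\pm}\Big[\big(1-y_jf(\pm Re_j)\big)_++\frac{d\beta|\theta_j|}{a}\,y_jf(\pm Re_j)\Big]\ \ge\ \frac\beta a\|\theta\|_1.\tag{12}$$
Equality in the last step requires $y_jf(\pm Re_j)=1$ for all $j$ and both signs.

This bound is attained by the neurons $\pm e_j$ with weights $\theta_j/(2a)$, for which $A=\operatorname{Diag}(\theta)$ and $g=0$. Indeed, a point in the ball around $\pm(R+1)e_j$ has $|x_j|=R+u$ with $u\ge0$ and $\sum_{k\ne j}x_k^2\le2u$. Hence
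$$y_jf(x)-1\ge2u\big(R|\theta_j|-\|\theta\|_\infty\big)\ge0,$$
and the hinge loss vanishes.

Every optimal network must make all of the lower bounds above tight. It therefore has zero hinge loss, and $\pm Re_j$ minimizes $y_jf$ on its ball. The gradient there is parallel to $e_j$, so $\pm2RA_{kj}+g_k=0$ for $k\ne j$. As $d\ge2$, it follows that $g=0$ and $A$ is diagonal. The values $f(\pm Re_j)=y_j$ then give $A=\operatorname{Diag}(\theta)$.

Equality in (11) places the neurons of positive weight in $e_d^\perp$ and those of negative weight in $\{\pm e_d\}$. Since $A$ is nonsingular, these two groups span spaces of dimensions $d-1$ and $1$. Since $g=0$ and $b\ne0$, each group is linearly dependent. They therefore contain at least $d$ and $2$ neurons, respectively.

Finally, $\beta>0$ ensures that the infimum with $d+1$ neurons is attained. Hence $P_{d+1}(1)>P(1)=C(1)$. ∎
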